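# The value of adjoints in TR1 updates for sequences of Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods and implicit integrators solve long sequences of linear systems with changing Jacobians. We count, in exact arithmetic, the Jacobian products needed to solve $T$ such systems of dimension $n$ one after another, with relative residual $1/2$. The benchmark is $T+\mathrm{OPT}$. Here OPT is the least weighted rank of the matrix changes with which someone who knows all Jacobians in advance can track them with relative error $1/20$. A method based on the TR1 update needs at most four times this benchmark. Among all methods that use only Jacobian-vector products at the current point, the best factor is $\Theta(\sqrt n)$, even with randomization and unlimited memory. If products with earlier Jacobians are allowed as well, the best factor is $n^{o(1)}$ but still unbounded. The lower bounds use very ill-conditioned Jacobians, whereas the upper bounds do not depend on the conditioning.

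**Keywords:** nonlinear equations, quasi-Newton methods, adjoint Broyden update, Automatic Differentiation, lower bounds

## 1 Introduction

Solving a nonlinear system $F(x)=0$ with $F:\mathbb R^n\to\mathbb R^n$ usually means solving a sequence of linear systems with the Jacobians of $F$. Continuation methods and implicit integrators produce very long sequences of this kind. Since a new Jacobian and its factorization are expensive, one tries to carry information from each system to the next. Quasi-Newton updates and Krylov subspace recycling [PSM+06] both serve this purpose.

Automatic Differentiation supplies a *tangent* $F'(x)u$ or an *adjoint* $v^TF'(x)$ for a small multiple of the cost of $F$. Schlenkrich, Griewank and Walther [SGW06, SGW10] used both in a two-sided rank-1 (TR1) update that has the least change property as well as heredity. They proved local q-superlinear convergence. Global convergence was studied in [SW09]. By [GSW08], the r-order is at least the positive root of $\rho^n(\rho-1)=1$, without any independence assumption on the steps.

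These results do not show that the adjoints are needed. The same r-order is obtained by refreshing one column per step [Pol74], and on affine problems a version of the adjoint method coincides with GMRES [GSW07]. We therefore ask whether the TR1 update achieves something that no method without adjoints can achieve.

The answer is positive for sequences of systems. In the spirit of competitive analysis [ST85], we compare the number of products with $T+\mathrm{OPT}$, where $T$ is the number of systems and OPT is the cost of the best updating schedule chosen in hindsight. For the fixed tolerances of Section 2.1 and in exact arithmetic, the best worst-case ratios are as follows.

| Available products | Ratio |
|---|---|
| tangents and adjoints of the current Jacobian | at most $4$, by TR1 |
| tangents of the current Jacobian | $\Theta(\sqrt n)$ |
| tangents of the current and all earlier Jacobians | between $\Omega(\log n/\log\log n)$ and $O(4^{\sqrt{\log_2 n}})$ |

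The second row covers Broyden-type, multisecant and recycled Krylov solvers whenever they access only tangents of the current Jacobian. The two lower bounds use condition numbers $n^{O(\sqrt n)}$ and $n^{O(\log n)}$, respectively. They concern systems that arrive one after another, as in time stepping. We do not claim them for a single nonlinear function that may be evaluated anywhere.

The closest predecessors of the first row are due to Dunagan and Harvey [DH07] and Vladu [Vla23]. They treat symmetric positive definite matrices, which are fixed in [DH07] and slowly varying in [Vla23]. From them we take the idea of either accepting a step or making an update that lowers a determinant potential. For symmetric matrices, however, tangents and adjoints coincide.

For a single nonsymmetric system it is known that $n$ tangents may be necessary where the normal equations give the solution at once [NRT92, DEM26]. Further results on transpose-free computation are in [HHT26, CEM+26]. Our gap has a different source. For a fixed matrix, tangents alone achieve $O(T+\mathrm{OPT})$ by Lemma 13, so the gap is caused by the change of the Jacobian.

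The paper is organized as follows. Section 2.1 defines the problem and states the main result, Theorem 4. Section 2.2 bounds the number of TR1 updates. The lower bounds are proved in Section 2.3, and Section 2.4 constructs the methods without adjoints. Section 3 discusses the implementation and two consequences for nonlinear problems. Section 4 concludes.

## 2 Amortized cost with and without adjoints

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{sv}_1(D)\ge\mathrm{sv}_2(D)\ge\dots$ are the singular values of $D$. We write $P_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$.

### 2.1 The TR1 update for sequences of systems

**Definition 1 (Sequence problem)** *A tolerance $\eta\in(0,1)$ and a non-singular $A_0\in\mathbb R^{n\times n}$ are given. In round $t=1,\dots,T$ a method receives $b_t\ne0$. Before the next round it must return $x_t$ with*
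$$\|J_tx_t-b_t\|\le\eta\|b_t\|. \tag{1}$$
*The non-singular matrices $J_t$ are accessible only through products. In round $t$,*

- *an 'adjoint method' may compute $J_tu$ and $v^TJ_t$,*
- *a 'tangent method' may compute only $J_tu$,*
- *a 'checkpointing method' may compute $J_ru$ for every $r\le t$.*

Arithmetic is exact and only products are counted. Storage and all other computations are free. A randomized method must satisfy (1) with probability at least $9/10$ in each round of each sequence, and we count its expected number of products. All methods constructed below are deterministic.

**Algorithm 2 (TR1 solver)** *Set $A:=A_0$. In round $t$ repeat the following steps.*

1. *Choose $s\ne0$ with $As\in\operatorname{span}\{b_t\}$. Compute $y=J_ts$ and $\sigma=y-As$.*
2. *If $\|\sigma\|\le\eta\|y\|$, return $x_t=(y^Tb_t/y^Ty)\,s$ and end the round.*
3. *Otherwise replace $A$ by*
$$A_+=A+\frac{\sigma\sigma^T}{\sigma^T\sigma}(J_t-A). \tag{2}$$

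Formula (2) is the TR1 update called method (A) in [SGW06]. In Step 1 one takes $s=A^{-1}b_t$, or a null vector if $A$ is singular. When the test in Step 2 holds, the sine of the angle between $y$ and $b_t$ is at most $\eta$. Since $J_tx_t$ is the projection of $b_t$ onto $\operatorname{span}\{y\}$, we obtain (1) and
$$\|J_tx_t\|\le\|b_t\|. \tag{3}$$

Next we define the benchmark.

**Definition 3 (Schedule)** *Let $\varepsilon\in(0,1)$ and $\kappa=\sqrt{1+\varepsilon^{-2}}$. The 'weight' of a matrix $D$ is*
$$w(D)=\sum_{i=1}^n\frac{\log(1+\kappa\,\mathrm{sv}_i(D))}{\log(1+\kappa)}.$$
*A 'schedule' consists of non-singular matrices $B_0=A_0,B_1,\dots,B_T$ with $\|J_tB_t^{-1}-I\|\le\varepsilon$ for $t\ge1$. Its cost is $\sum_t w_t$, where $w_t=w(B_{t-1}B_t^{-1}-I)$. The infimum of the costs of all schedules is denoted by $\mathrm{OPT}$.*

Thus the chord iteration with $B_t$ contracts the residual of system $t$ by the factor $\varepsilon$. Directly from the definition,
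$$w(D)\le\operatorname{rank}(D)\Big(1+\frac{\log\max\{1,\|D\|\}}{\log(1+\kappa)}\Big),\qquad w(D)\le\frac{\kappa}{\log(1+\kappa)}\sum_i\mathrm{sv}_i(D). \tag{4}$$
A rank-1 change of relative size at most one therefore costs at most one. This includes the appearance of a stiff mode, $B_t=(I+Muu^T)B_{t-1}$, however large $M>0$ is. Moreover, OPT is invariant under linear transformations of the state space.

Except in Lemmas 5 and 6 and Theorem 7, we fix
$$\eta=\tfrac12,\qquad\varepsilon=\tfrac1{20},\qquad\kappa=\sqrt{401}.$$
A method has *ratio* $\rho$ in dimension $n$ if it uses at most $\rho\,(T+\mathrm{OPT})$ products on every sequence.

**Theorem 4 (Value of adjoints)** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$.*

*(i) Algorithm 2 makes at most $2\,\mathrm{OPT}$ updates and uses at most $T+4\,\mathrm{OPT}$ products. This is true for every $n$.*

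*(ii) Every tangent method has ratio at least $c\sqrt n$, and some tangent method has ratio at most $C\sqrt n$.*

*(iii) Every checkpointing method has ratio at least $c\log n/\log\log n$, and some checkpointing method has ratio at most $C\,4^{\sqrt{\log_2n}}$.*

*The lower bounds hold for randomized methods as well.*

### 2.2 A bound on the number of TR1 updates

For arbitrary $A$ and non-singular $B$ we set
$$\Phi(A,B)=\tfrac12\log\det(I+\varepsilon^{-2}E^TE)\ge0,\qquad E=AB^{-1}-I.$$
For small $E$ this behaves like a multiple of $\|E\|_F^2$, the quantity used in least change arguments. For $\varepsilon\to0$ it behaves like a multiple of the rank of $E$, the quantity controlled by heredity.

**Lemma 5 (Decrease under an update)** *Suppose $\|JB^{-1}-I\|\le\varepsilon$ and $\sigma=(J-A)s\neq0$. Then the update (2), with $J$ in place of $J_t$, satisfies*
$$\Phi(A_+,B)\le\Phi(A,B)-\log\frac{\|\sigma\|}{2\varepsilon\|Bs\|}.$$

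**Proof:** Scale $s$ so that $z=Bs$ is a unit vector. Put $u=\sigma/\|\sigma\|$, $P=uu^T$ and $\Delta=JB^{-1}-I$. Then $\sigma=(\Delta-E)z$, and $E_+=A_+B^{-1}-I$ equals $(I-P)E+P\Delta$. With
$$\Lambda=\varepsilon^2I+E^T(I-P)E,\qquad e=E^Tu,\qquad f=\Delta^Tu$$
we have $\varepsilon^2I+E^TE=\Lambda+ee^T$ and $\varepsilon^2I+E_+^TE_+=\Lambda+ff^T$. Hence
$$\exp\big(2\Phi(A,B)-2\Phi(A_+,B)\big)=\frac{1+e^T\Lambda^{-1}e}{1+f^T\Lambda^{-1}f}.$$
The denominator is at most $2$, because $\|f\|\le\varepsilon$ and $\Lambda\succeq\varepsilon^2I$.

For the numerator let $a=u^T\Delta z$, so that $\|\sigma\|=a-e^Tz$. The Cauchy-Schwarz inequality gives
$$\|\sigma\|^2\le(1+e^T\Lambda^{-1}e)(a^2+z^T\Lambda z).$$
Since $(I-P)Ez=(I-P)\Delta z$, the last factor equals $\varepsilon^2+\|\Delta z\|^2\le2\varepsilon^2$. The quotient is therefore at least $\|\sigma\|^2/(4\varepsilon^2)$. □

The next lemma plays the role of bounded deterioration. Its bound does not depend on $A$.

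**Lemma 6 (Change of the reference matrix)** *For every $A$ and all non-singular $B,B'$,*
$$\Phi(A,B')\le\Phi(A,B)+\log(1+\kappa)\,w(BB'^{-1}-I).$$

**Proof:** Let $D=BB'^{-1}-I$. Then $E'=AB'^{-1}-I=E+(I+E)D$, and so
$$[\,I,\ E'/\varepsilon\,]=[\,I,\ E/\varepsilon\,]\,(I+\Gamma),\qquad\Gamma=\begin{pmatrix}0&D/\varepsilon\\0&D\end{pmatrix}.$$
The number $\exp\Phi(A,B)$ is the $n$-dimensional volume spanned by the rows of $[\,I,\ E/\varepsilon\,]$. Multiplication by $I+\Gamma$ enlarges it by a factor of at most $\prod_{i\le n}\mathrm{sv}_i(I+\Gamma)$. Finally, $\mathrm{sv}_i(I+\Gamma)\le1+\mathrm{sv}_i(\Gamma)=1+\kappa\,\mathrm{sv}_i(D)$. □

**Theorem 7 (Number of updates)** *If $2\varepsilon/(1-\varepsilon)<\eta<1$, then every round of Algorithm 2 terminates. The total number of updates is at most*
$$\gamma\cdot\mathrm{OPT},\qquad\gamma=\frac{\log(1+\kappa)}{\log\big(\eta(1-\varepsilon)/(2\varepsilon)\big)}.$$

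**Proof:** Fix a schedule and follow $\Phi(A,B_t)$. It starts at $\Phi(A_0,B_0)=0$ and is never negative. By Lemma 6 it grows by at most $w_t\log(1+\kappa)$ at the start of round $t$. At an update we have $\|\sigma\|>\eta\|J_ts\|\ge\eta(1-\varepsilon)\|B_ts\|$. By Lemma 5 the potential then falls by at least $\log(\eta(1-\varepsilon)/(2\varepsilon))>0$. Summing these changes and taking the infimum over schedules gives the assertion. □

For fixed $\eta$ we have $\gamma\to1$ as $\varepsilon\to0$. The proof also applies when $J_t$ and $b_t$ depend on the earlier outputs, as they do in a Newton iteration.

**Proof of Theorem 4 (i):** For our parameters $\gamma=\log(1+\sqrt{401})/\log4.75<2$. Each round needs one tangent, and each update needs one further tangent and one adjoint. □

### 2.3 Lower bounds without adjoints

We use Gaussian matrices, as is common for matrix-vector lower bounds [SWYZ19, BHSW20], together with the following standard fact.

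*Conditioning.* Let $Z$ have independent standard normal entries. Suppose inner products of its rows with vectors are observed, each vector being chosen from the earlier observations and independent randomness. Given the observations, the component of each row orthogonal to the vectors on which that row was observed is standard Gaussian on that complement, independently for different rows. This follows by induction, since each observation reveals at most one new coordinate in an orthonormal basis determined by the past.

**Lemma 8** *Let $n\ge3$ and $\delta=n^{-2}$.*

*(i) Fix subspaces $\mathcal V\subset\mathcal W$, a vector $s$ and a matrix $C_0$. Let $C=C_0+\delta ZP_{\mathcal W^\perp}$, where $Z$ is standard Gaussian with more than $\dim\mathcal V$ rows. With probability at least $1-1/n$,*
$$\operatorname{dist}(x,\mathcal W)\le n^3\|Cx\|\quad\text{for all }x\in\mathcal V+\operatorname{span}\{s\}.$$

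*(ii) Let $\|C\|\le2$. Suppose the subspaces $\mathcal X_0,\dots,\mathcal X_q$ satisfy $\operatorname{dist}(x,\mathcal X_{i-1})\le n^3\|Cx\|$ for all $x\in\mathcal X_i$ and $1\le i\le q$. Then*
$$\operatorname{dist}(x,\mathcal X_0)\le\tfrac12n^{4q}\|Cx\|\quad\text{for all }x\in\mathcal X_q.$$

**Proof:** (i) Take a unit vector $u\perp C_0\mathcal V$. For $x=v+\alpha s$ with $v\in\mathcal V$ we have $u^TCx=\alpha\,u^TCs$ and $\operatorname{dist}(x,\mathcal W)=|\alpha|\operatorname{dist}(s,\mathcal W)$. The variable $u^TCs$ is normal with standard deviation $\delta\operatorname{dist}(s,\mathcal W)$. Whatever its mean, its modulus is below $1/n$ times this value with probability at most $1/n$.

(ii) Let $x^{(q)}=x$, let $x^{(i-1)}$ be the projection of $x^{(i)}$ onto $\mathcal X_{i-1}$, and put $e_i=\|x-x^{(i)}\|$. Then $e_{i-1}\le e_i+n^3(\|Cx\|+2e_i)$. Hence $e_i+\frac12\|Cx\|$ grows by a factor of at most $1+2n^3\le n^4$ in each of the $q$ steps. □

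In the first construction there are $k$ fixed stiff equations, which are recombined slightly in every round.

**Theorem 9 (Tangent methods)** *Let $k,T\ge1$ and $kT\le n/200$. For every tangent method there is a sequence of $T$ systems with $A_0=I$, $\mathrm{OPT}\le2k$ and $\operatorname{cond}(J_t)\le2n^{4k}$ on which it uses at least $kT/2$ products.*

On the same sequence Algorithm 2 uses at most $T+8k$ products.

**Proof:** *The instance.* Write $x=(p,v)\in\mathbb R^k\times\mathbb R^{n-k}$ and let $M=n^{4k}$. Put $W=\delta Z_0\in\mathbb R^{k\times(n-k)}$ and $G_t=I+\delta Z_t\in\mathbb R^{k\times k}$ with standard Gaussian $Z_0,\dots,Z_T$. Let $c_t$ be uniform on the unit sphere of $\mathbb R^{n-k}$. All these variables are independent. Define
$$B=\begin{pmatrix}MI&MW\\0&I\end{pmatrix},\qquad J_t=\begin{pmatrix}G_t&0\\0&I\end{pmatrix}B,\qquad b_t=\begin{pmatrix}0\\c_t\end{pmatrix}.$$
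The matrices $J_t$ are almost surely non-singular.

Let $\mathcal G$ be the event that $W$ and all $G_t-I$ have norm at most $1/20$. The expected sum of their squared Frobenius norms is at most $n^{-2}$, so $\mathcal G$ fails with probability at most $400/n^2\le0.01$. On $\mathcal G$ the bound on $\operatorname{cond}(J_t)$ holds and $B_1=\dots=B_T=B$ is a schedule. The matrix
$$B^{-1}-I=\begin{pmatrix}(M^{-1}-1)I&-W\\0&0\end{pmatrix}$$
has rank $k$ and norm at most $2$. Thus $\mathrm{OPT}\le2k$ by (4).

*Reduction to one round.* Fix $t$. Condition on the random choices of the method, on $G_r$ and $c_r$ for $r<t$, and on $Wv$ for every vector $(p,v)$ used in a product before round $t$. Let $\mathcal U$ be the span of these $v$, and let the columns of $O$ be an orthonormal basis of $\mathcal U^\perp$. Then $WO/\delta$ is standard Gaussian and independent of $G_t$ and $c_t$. Moreover,
$$J_tx=(MC\hat x,\ v),\qquad C=[\,G_t,\ G_tWO\,],\qquad\hat x=(p+WP_{\mathcal U}v,\ O^Tv),$$
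and the linear map $x\mapsto\hat x$ is fixed by the conditioning. So each product in round $t$ amounts to one product with $C$.

Suppose $\|P_{\mathcal U}c_t\|\le\frac12$. An output $x_t=(p,v)$ that satisfies (1) has $\|v-c_t\|\le\frac12$, hence $\|O^Tv\|\ge(\sqrt3-1)/2$. Therefore
$$\|\hat x_t\|\ge\tfrac13\qquad\text{and}\qquad\|C\hat x_t\|\le\frac1{2M}. \tag{5}$$
We claim that fewer than $k$ products lead to (5) with probability at most $0.01$.

*Proof of the claim.* First replace $C$ by $C'=[\,G_t,\ WO\,]=[\,I,\ 0\,]+\delta Z$. Given $G_t$ with $\|G_t-I\|\le\frac12$ and singular values $g_i$, the relative entropy of the law of $G_tWO$ with respect to that of $WO$ is at most
$$\frac n2\sum_i(g_i^2-1-\log g_i^2)\le\frac{3n}2\sum_i(g_i-1)^2\le\frac{3n}2\|G_t-I\|_F^2.$$
By Pinsker's inequality the total variation distance is at most $\sqrt n\,\|G_t-I\|_F$. This bound is trivial if $\|G_t-I\|>\frac12$. Averaging over $G_t$ shows that the replacement changes any probability by at most $\sqrt n\,\delta k\le0.001$.

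Stop the round before its $k$-th product. Let $s_1,\dots,s_{k-1}$ be the vectors multiplied by $C'$ and let $s_k=\hat x_t$, using zero for vectors that do not occur. Put $\mathcal X_i=\operatorname{span}\{s_1,\dots,s_i\}$. For each $i$, condition on the preceding observations and apply Lemma 8 (i) with $\mathcal V=\mathcal W=\mathcal X_{i-1}$. Also, $\|C'\|>2$ has probability at most $n^{-2}$. So the hypotheses of Lemma 8 (ii) fail with probability at most $k/n+n^{-2}\le0.006$. If they hold, then $\|\hat x_t\|\le\frac12M\|C'\hat x_t\|$, which excludes (5). This proves the claim.

*Counting.* Let $X_t$ be the indicator of the following event: $\mathcal G$ holds, and the method uses at least $kT$ products before round $t$ or at least $k$ products in round $t$. If $\dim\mathcal U\le kT$, then $\mathbb E\|P_{\mathcal U}c_t\|^2\le1/199$, so $\|P_{\mathcal U}c_t\|>\frac12$ has probability at most $0.03$. Adding the probabilities that $\mathcal G$ fails, that (1) fails, and that (5) is reached early gives
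$$\mathbb EX_t\ge1-0.03-0.01-0.1-0.01>\tfrac12.$$
The total number $N$ of products satisfies $N\mathbf 1_{\mathcal G}\ge k\sum_tX_t$. Hence $\mathbb E[N\mid\mathcal G]\ge kT/2$, and some instance in $\mathcal G$ has the asserted property. □

A checkpointing method could avoid the recombinations by always returning to $J_1$. The second construction instead adds one stiff equation per round. We group past rounds into epochs of geometrically growing length, an idea from the chronogram method of Fredman and Saks [FS89].

**Theorem 10 (Checkpointing methods)** *Let $n$ be sufficiently large, let $T=\lfloor\sqrt n\rfloor$, and let $L$ be the largest integer with $(12L)^L\le T/2$. For every checkpointing method there is a sequence of $T$ systems with $A_0=I$, $\mathrm{OPT}\le2T$ and $\operatorname{cond}(J_t)\le3n^{4L}$ on which it uses at least $0.3\,LT$ products.*

**Proof:** *The instance.* Put $M=n^{4L}$ and $\beta=12L$. Let $a_1^T,\dots,a_T^T$ be the rows of $[\,I,\ 0\,]+\delta Z\in\mathbb R^{T\times n}$ with standard Gaussian $Z$. Obtain $J_t$ from the identity by replacing row $j$ by $Ma_j^T$ for all $j\le t$. Let $b_t=(0,c_t)$ with independent $c_t$ uniform on the unit sphere of $\mathbb R^{n-T}$.

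The $J_t$ are almost surely non-singular, and the event $\mathcal G=\{\|\delta Z\|\le\frac12\}$ has probability $1-o(1)$. On $\mathcal G$ we have $\|J_t\|\le\frac32M$ and $\|J_t^{-1}\|\le2$. With the coordinate vector $e_t$,
$$J_{t-1}J_t^{-1}-I=e_te_t^T(J_t^{-1}-I)$$
has rank at most one and norm at most $3$. The schedule $B_t=J_t$ and (4) give $\mathrm{OPT}\le2T$.

For each vector $s$ used in round $t$ we reveal $a_j^Ts$ for all $j\le t$. This determines $J_rs$ for every $r\le t$. Row $j$ is then observed only on vectors used in round $j$ or later.

*One round.* Let $q_t$ be the number of products in round $t$. Call round $t$ *light* if
$$q_{t-h}+\dots+q_{t-1}\le10Lh\quad\text{for all }1\le h<t.$$
This depends only on the past. Fix $t>T/2$, so that $t\ge\beta^L$, and condition on a past for which round $t$ is light. For $0\le l\le L$ let $\mathcal U_l$ be the span of the vectors used in rounds $t-\beta^l+1,\dots,t-1$. For $0\le l<L$ let
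$$I_l=\{j:\ t-\beta^{l+1}<j\le t-\beta^l\}.$$
Then $\mathcal U_0=\{0\}$, $\mathcal U_l\subset\mathcal U_{l+1}$ and $\dim\mathcal U_l\le10L\beta^l$. Before round $t$, the rows in $I_l$ were observed only on vectors in $\mathcal U_{l+1}$.

Stop the round before its $L$-th product. Let $s_1,\dots,s_{L-1}$ be the vectors used and let $s_L=x_t$, again with zero for vectors that do not occur. Put
$$\mathcal S_i=\operatorname{span}\{s_1,\dots,s_i\},\qquad\mathcal X_i=\mathcal S_i+\mathcal U_{L-i}.$$
For $1\le i\le L$ and $l=L-i$ take $\mathcal V=\mathcal S_{i-1}+\mathcal U_l$ and $\mathcal W=\mathcal S_{i-1}+\mathcal U_{l+1}=\mathcal X_{i-1}$. We have
$$\dim\mathcal V<11L\beta^l\le(\beta-1)\beta^l=|I_l|.$$
When $s_i$ is chosen, $\mathcal W$ is known and contains all vectors on which the rows in $I_l$ have been observed. Condition on the observations so far and on the restriction of these rows to $\mathcal W$. Then Lemma 8 (i) applies to the matrix formed by these rows, and $\mathcal V+\operatorname{span}\{s_i\}=\mathcal X_i$.

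Let $C$ have the rows $a_1^T,\dots,a_t^T$. On $\mathcal G$, and outside an event of probability at most $L/n$, the hypotheses of Lemma 8 (ii) hold for $C$. Suppose in addition that $q_t<L$ and that (1) holds. Then $\|Cx_t\|\le1/(2M)$, and so $\operatorname{dist}(x_t,\mathcal U_L)\le\frac14$.

The last $n-T$ coordinates of $x_t$ are within $\frac12$ of $c_t$. Hence $c_t$ is within $\frac34$ of the projection of $\mathcal U_L$ onto these coordinates. That subspace is independent of $c_t$ and has dimension at most $10LT=o(n)$. By Markov's inequality this event has probability $o(1)$.

*Counting.* Let $X_t$ indicate that $\mathcal G$ holds and that round $t$ is not light or has $q_t\ge L$. We have shown $\mathbb EX_t\ge0.9-o(1)\ge0.8$ for $t>T/2$.

If the total number $N$ of products is at most $LT$, then at most $T/10$ rounds are not light. To see this, take the last such round $t$ with a violating length $h$, discard the rounds in $(t-h,t]$, and repeat with the rounds up to $t-h$. The intervals $[t-h,t-1]$ so obtained are disjoint, so their lengths sum to at most $N/(10L)$.

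In all cases, therefore, $N\mathbf 1_{\mathcal G}\ge L\big(\sum_{t>T/2}X_t-T/10\big)$. Taking expectations yields $\mathbb E[N\mid\mathcal G]\ge0.3\,LT$. □

**Remark 11** *Neither bound is a start-up effect. Draw independent instances conditioned on $\mathcal G$ and concatenate them. Multiply each block from the right by the last schedule matrix of the preceding block, and reveal that matrix to the method. By invariance under state transformations, the schedule costs and the lower bounds both add up. So the same ratios occur for arbitrarily long sequences, though with larger condition numbers.*

### 2.4 Variants without adjoints

We now construct the methods of Theorem 4 (ii) and (iii). They use approximate inverses that are determined only as far as they are needed.

**Definition 12 (Solver)** *A '$\tau$-solver' for $J$ is a procedure that answers request vectors one at a time, with the following property. For every finite sequence of requests $v$ there is a matrix $H$ with $\|I-JH\|\le\tau$ such that the answers are $Hv$.*

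We need Parrott's theorem [Par78]: if the block column $\binom{X_{11}}{X_{21}}$ and the block row $(X_{21}\ X_{22})$ have norm at most $\tau$, then $X_{12}$ can be chosen so that the whole $2\times2$ block matrix has norm at most $\tau$. Set $J_0=A_0$ and fix any schedule. It enters only the analysis.

**Lemma 13 (Transfer)** *Let $0\le r<t$. From a $\frac14$-solver for $J_r$ one can construct a $\frac14$-solver for $J_t$. To answer $m$ requests it makes at most*
$$2m+75\,(w_{r+1}+\dots+w_t)$$
*requests to the given solver, and the same number of tangent products with $J_t$.*

**Proof:** Let $H$ represent all answers of the given solver during the run. It is non-singular, and so is $C=J_tH$. One request and one product yield $Hz$ and $Cz$.

We keep a subspace $\mathcal Z$, initially $\{0\}$, on which $H$ and $C$ are known. A request $v$ is first added to $\mathcal Z$. Then, as long as some unit vector $y\in C\mathcal Z$ has $\operatorname{dist}(y,\mathcal Z)>\frac12$, we add $y$ to $\mathcal Z$.

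*Number of additions.* Let $y_1,\dots,y_K$ be all vectors added by this loop, and let $\mathcal Z_j$ be the subspace just before $y_j$ is added. Put $D=C^{-1}-I$. Then $Dy_i\in\mathcal Z_j$ for $i<j$. Since $C^{-1}y_j\in\mathcal Z_j$, we also have $\operatorname{dist}(Dy_j,\mathcal Z_j)>\frac12$. So the volume spanned by $Dy_1,\dots,Dy_K$ is at least $2^{-K}$. As the $y_j$ are unit vectors,
$$2^{-K}\le\prod_{i\le K}\mathrm{sv}_i(D). \tag{6}$$
Moret [Mor97] uses a volume estimate of this kind for GMRES.

With $E=B_rB_t^{-1}-I$ we have
$$C^{-1}=(J_rH)^{-1}\,(J_rB_r^{-1})\,(I+E)\,(B_tJ_t^{-1}).$$
The first, second and fourth factors differ from $I$ by at most $\frac13$, $\frac1{20}$ and $\frac1{19}$. Since $\frac43\cdot\frac{21}{20}\cdot\frac{20}{19}=\frac{28}{19}$, we get
$$\mathrm{sv}_i(D)\le\tfrac9{19}+\tfrac{28}{19}\,\mathrm{sv}_i(E)\le0.48\sqrt{1+\varepsilon^{-2}\mathrm{sv}_i(E)^2},$$
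where the last step is the Cauchy-Schwarz inequality. Now (6) and repeated use of Lemma 6 give
$$K\log\tfrac{25}{24}\le\Phi(B_r,B_t)\le\log(1+\kappa)\,(w_{r+1}+\dots+w_t).$$
Hence $K\le75\,(w_{r+1}+\dots+w_t)$.

*The answers.* When the loop stops, $\mathcal Y=C\mathcal Z$ satisfies $\|P_{\mathcal Z^\perp}P_{\mathcal Y}\|\le\frac12$. The two subspaces have equal dimension, so also $\|P_{\mathcal Y^\perp}P_{\mathcal Z}\|\le\frac12$.

On the span $\mathcal V$ of the earlier requests we maintain a linear map $G:\mathcal V\to\mathcal Z$ with $\|(I-CG)|_{\mathcal V}\|\le\frac12$. By linearity we may assume that the new request $v$ is a unit vector orthogonal to $\mathcal V$. Write $I-CG$ as a block matrix from $\mathcal V\oplus\operatorname{span}\{v\}$ to $\mathcal Y\oplus\mathcal Y^\perp$.

Its first block column has norm at most $\frac12$. For every choice of $Gv\in\mathcal Z$, its second block row is the restriction of $P_{\mathcal Y^\perp}$ to a subspace of $\mathcal Z$, and so has norm at most $\frac12$. The remaining block $P_{\mathcal Y}v-CGv$ can be made any vector in $\mathcal Y$. By Parrott's theorem, $G$ extends with the same bound.

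Answering $HGv$ is thus a $\frac12$-solver. Its matrix $\hat H$ equals $HG$ on the span of all requests and $J_t^{-1}$ on the orthogonal complement. The residual $v-CGv$ is known without a further product. Submitting it as a second request and adding the two answers applies $\hat H(2I-J_t\hat H)$. The residual matrix of this map is $(I-J_t\hat H)^2$, which has norm at most $\frac14$. □

If all $J_t$ are equal, a single transfer from $J_0$ to $J_1$ solves the sequence with at most $2T+75\,\mathrm{OPT}$ tangents. For changing matrices we arrange the solvers in a tree, as in the dynamization technique of Bentley and Saxe [BS80].

**Theorem 14 (Tree of solvers)** *For all integers $\beta\ge2$ and $d\ge1$ there is a checkpointing method that uses at most*
$$\frac{nT}{\beta^d}+2^{d+1}\,(T+75\,\beta\,\mathrm{OPT})$$
*products. For $d=1$ it is a tangent method.*

**Proof:** Call the multiples of $\beta^d$ roots. At a positive root $t$ we compute $J_t$ by $n$ tangents, and $J_0$ is given. So each root has an exact solver that needs no further products. This costs at most $nT/\beta^d$.

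For any other $t$ let $j(t)\in\{0,\dots,d-1\}$ be the position of its lowest nonzero digit in base $\beta$. Setting that digit to zero gives the parent $\pi(t)$. Build the solver for $J_t$ from the solver for $J_{\pi(t)}$ by Lemma 13, and apply it to $b_t$. The depth of $t$ below its root is at most $d-j(t)$. For $d=1$ every parent is a root, so only the current Jacobian is used.

Let $N_t$ be the total number of products with $J_t$, and put $\ell_t=w_{\pi(t)+1}+\dots+w_t$. Lemma 13 gives
$$N_t\le2+75\,\ell_t+2\sum_{\pi(t')=t}N_{t'}.$$
Unrolling this recursion and summing over all $t$ that are not roots yields
$$\sum_tN_t\le\sum_t2^{d-j(t)}(2+75\,\ell_t).$$
For fixed $j$, each $w_r$ occurs in $\ell_t$ for fewer than $\beta$ indices $t$ with $j(t)=j$. So the right side is at most $2^{d+1}(T+75\beta\sum_rw_r)$. Taking the infimum over schedules completes the proof. □

**Proof of Theorem 4 (ii) and (iii):** Theorem 9 with $k=T=\lfloor\sqrt{n/200}\rfloor$ gives a ratio of at least $k/6$. Theorem 14 with $d=1$ and $\beta=\lceil\sqrt n\rceil$ gives the ratio $O(\sqrt n)$. This proves (ii).

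Theorem 10 gives a ratio of at least $L/10$, and $L\sim\frac12\log n/\log\log n$. In Theorem 14 take $d=\lceil\sqrt{\log_2n}\rceil$ and $\beta=2^d$. Then $\beta^d\ge n$ and the ratio is $O(4^d)$. This proves (iii). □

## 3 Implementation and nonlinear problems

### 3.1 Algorithmic implementation

Algorithm 2 needs no knowledge of $\varepsilon$ or of any schedule. One stores a QR factorization of $A$ and updates it by plane rotations in $O(n^2)$ operations [GGMS74]. Back substitution then gives $A^{-1}b_t$, or a null vector if the triangular factor is singular. After the factorization of $A_0$, the linear algebra costs $O(n^2(T+\mathrm{OPT}))$ operations and $O(n^2)$ storage. We do not analyze rounding errors.

### 3.2 Nonlinear systems

Consider continuously differentiable functions $F_1,\dots,F_m$, for example the equations of $m$ implicit time steps. The starting point $x_j^0$ for $F_j$ may depend on the earlier results. The *TR1-Newton iteration* is $x\leftarrow x+d$, where $d$ is the output of Algorithm 2 for the matrix $F_j'(x)$ and the right side $-F_j(x)$. The matrix $A$ is kept throughout.

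**Corollary 15 (Comparison with chord methods)** *Suppose there are non-singular matrices $B_j$ with $\|F_j'(x)B_j^{-1}-I\|\le\frac1{20}$ on*
$$\Omega_j=\{x:\ \|B_j(x-x_j^0)\|\le3\|F_j(x_j^0)\|\}.$$
*Then the iterates for $F_j$ stay in $\Omega_j$, and each step multiplies $\|F_j\|$ by at most $23/38$. However many steps are taken, the total number of updates is at most $2\sum_jw(B_{j-1}B_j^{-1}-I)$, where $B_0=A_0$.*

**Proof:** By (3), $\|B_jd\|\le\frac{20}{19}\|F_j(x)\|$. Since $\frac{20}{19}\sum_{i\ge0}(23/38)^i=\frac83<3$, induction shows that $x+d\in\Omega_j$. The set $\Omega_j$ is convex, so
$$\|F_j(x+d)\|\le\tfrac12\|F_j(x)\|+\tfrac1{10}\|B_jd\|\le\tfrac{23}{38}\|F_j(x)\|,$$
which closes the induction. The bound on the updates follows from the proof of Theorem 7, with the reference matrix $B_j$ for all steps on $F_j$. □

The matrices $B_j$ need not be known, $A_0$ need not be close to a Jacobian, and no Lipschitz condition is required. The sequences of Section 2.3 satisfy the hypothesis with $F_j(x)=J_jx-b_j$ and $x_j^0=0$.

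As a second example we bound OPT for a monotone linear complementarity problem. Let $d^TQd\ge0$ for all $d$, where $Q$ need not be symmetric. Put $z=Qx+q$ and $F_\mu(x)=x\circ z-\mu\mathbf 1$. Products $\circ$ and quotients of vectors are taken componentwise.

**Corollary 16 (Path following)** *Suppose $x,z>0$ and $\|F_\mu(x)\|\le\mu/10$, and let $A_0=F_\mu'(x)$. Repeatedly replace $\mu$ by $\mu'=(1-\frac1{20\sqrt n})\mu$ and take one TR1-Newton step for $F_{\mu'}$. Then both conditions on $x$ are preserved. Reducing $\mu$ by a factor $R\ge2$ takes $O(n\log R)$ updates and $O(n^3\log R)$ operations.*

**Proof:** Let $J=F_\mu'(x)$ and $\omega=x\circ z$, so that $0.9\mu\le\omega_i\le1.1\mu$. For any $d$ put $u=d/x$ and $v=Qd/z$. Then $Jd=\omega\circ(u+v)$ and $\sum_i\omega_iu_iv_i\ge0$. Hence
$$\|(u,v)\|\le\|Jd\|/(0.9\mu), \tag{7}$$
and in particular $J$ is non-singular.

Since $\|F_{\mu'}(x)\|\le0.15\mu$, (3) and (7) give $\|(u,v)\|\le\frac16$ for the computed step. So positivity is preserved, and
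$$\|F_{\mu'}(x+d)\|\le0.075\mu+\|\omega\circ u\circ v\|\le0.075\mu+\tfrac{1.1}{72}\mu\le\mu'/10.$$

Let $J'$ and $\omega'$ belong to the new point, and let $\tilde u,\tilde v$ be formed there from an arbitrary vector $\tilde d$. Then
$$(J-J')\tilde d=-\omega'\circ\Big(\frac v{1+v}\circ\tilde u+\frac u{1+u}\circ\tilde v\Big).$$
By (7) the map $J'\tilde d\mapsto(\tilde u,\tilde v)$ has norm at most $1/(0.9\mu')$. Therefore
$$\sum_i\mathrm{sv}_i(JJ'^{-1}-I)\le\frac{1.1}{0.9}\cdot\frac65\sum_i\sqrt{u_i^2+v_i^2}\le\frac{\sqrt n}4.$$
By (4), the schedule $B_t=J_t$ costs at most $2\sqrt n$ per step. There are $\lceil20\sqrt n\log R\rceil$ steps, and Theorem 4 (i) gives the assertion. □

This operation count is the classical one for partial updating [Kar84, KMY89], which tracks the diagonal scalings explicitly. The TR1 update reaches it without using that structure and with a single factorization. By comparison, the quasi-Newton primal-dual methods analyzed in [GS22] take a Newton step in every second iteration. A related bound for barrier functions, whose Hessians are symmetric, is given in [Vla23].

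## 4 Conclusion

For sequences of Newton systems solved to a fixed relative residual in exact arithmetic, the TR1 update stays within a constant factor of the best updating schedule chosen in hindsight. No method without adjoints has this property uniformly in the dimension and the conditioning. The loss is of exact order $\sqrt n$ if only the current Jacobian is accessible. Access to earlier Jacobians reduces it to $n^{o(1)}$ but does not remove it.

Two questions remain open. The first is the exact order of the ratio for checkpointing methods. The second is the size of the gap at moderate stiffness. For condition numbers up to $M\ge 2n^4$, Theorem 9 gives a gap of order at least $\min\{\sqrt n,\log M/\log n\}$, and we do not know whether this dependence on $M$ is sharp.
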